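# POLYNOMIAL-TIME ESTIMATES OF A MULTIVARIATE SHIFT WHEN ONE SAMPLE CONTAINS GROSS ERRORS

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Hodges and Lehmann (1963) sought estimates of shift that resist gross errors without depending on the form of the underlying distribution $F$. On the line their median of differences does this for every $F$: a small proportion $\varepsilon$ of gross errors moves it by at most a multiple of $\sigma\varepsilon$, where $\sigma$ is a quantile measure of spread. Applied to each of $d$ coordinates, however, it can be moved by $\sigma\varepsilon d^{1/2}$. Estimates that examine all directions avoid the factor $d^{1/2}$ (Chen, Gao and Ren (2018); Prasad, Balakrishnan and Ravikumar (2020)), but the known ways of computing them take time exponential in $d$.

Polynomial-time methods began with Diakonikolas et al. (2016) and Lai, Rao and Vempala (2016), and their accuracy depends on the form of $F$. A bounded covariance matrix gives an error of order $\varepsilon^{1/2}$ (Diakonikolas et al. (2017)). Subgaussian tails give $\varepsilon^{1-1/k}$ for each fixed $k$, at a cost whose exponent grows with $k$ (Diakonikolas, Hopkins, Pensia and Tiegel (2024)). The order $\varepsilon$ has been reached for the normal distribution (Diakonikolas et al. (2018); Diakonikolas, Kane, Pensia and Pittas (2023)). It has also been reached, in time $d^{O(\log 1/\varepsilon)}$, for distributions whose coordinates have independent symmetric signs (Novikov, Steurer and Tiegel (2023)).

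The purpose of this paper is to obtain the order $\varepsilon$ in polynomial time for *every* $F$, provided one of the two samples is free of contamination. The first sample comes from an unknown $F$ on $R^d$. The second comes from $(1-\varepsilon)F(\cdot-\Delta)+\varepsilon H$, with $H$ arbitrary. Suppose that $\varepsilon$ is below an absolute constant and that each sample has at least $N\ge Cd\log^3(2d)$ members. Then with probability $0.99$ the proposed estimate satisfies

$$(1.1)\qquad |\hat\Delta-\Delta|\le C\sigma\left[\varepsilon+\left(d\log^3(2d)/N\right)^{1/2}\right].$$

Here $C$ is an absolute constant and $\sigma$ bounds the quantile spread of all one-dimensional projections of $F$. No symmetry, density or moment is assumed. Apart from the logarithm, (1.1) cannot be improved even for a known normal $F$. The computation costs about as much as forming a sample covariance matrix. When $F$ is known and can be simulated, the statistician can generate the first sample, so the result covers the model of Huber (1964) for any such location family. The earlier methods use no reference sample, and most of them allow the errors to be chosen after the data are seen, which is not allowed here.

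The estimate is a difference of two weighted means. The weights may distort $F$ considerably, but one-dimensional rank estimates align them so that both samples are distorted alike. The difference of the two weighted scatter matrices then shows the gross errors almost alone, and it is used to improve the weights.

Several ingredients are borrowed. Downweighting along directions of large variance is the filter of Diakonikolas et al. (2016), and the use of matrix exponentials to find these directions is due to Dong, Hopkins and Li (2019). Moments of two samples are contrasted by Zou, Hsu, Parkes and Adams (2013). The bias of a robust statistic is removed by simulation in Genton and Ronchetti (2003).

The estimate is defined in Section 2, and its invariance and computation are discussed in Section 3. Sections 4–6 prove a sharper form of (1.1) when $\sigma$ is given, and Section 7 removes the need to know $\sigma$. Section 8 shows that for statistical query procedures the result does not extend to two contaminated samples. In Section 9 the method is used to estimate a contaminated normal distribution, with unknown mean and covariance, to within $C\varepsilon$ in total variation in time polynomial in $d$ and $1/\varepsilon$. No attempt is made to obtain constants of practical size.

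**2. Estimates based on aligned weights.** Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent vectors in $R^d$ with distributions

$$(2.1)\qquad X_i\sim F,\qquad Y_j\sim G=(1-\varepsilon)F(\cdot-\Delta)+\varepsilon H.$$

Suppose that a number $\sigma>0$ is given such that, for $X,X'$ independent with distribution $F$,

$$(2.2)\qquad P\{|u\cdot(X-X')|\le\sigma\}\ge \tfrac34\quad\text{for all unit vectors }u.$$

Every $F$ satisfies (2.2) for some $\sigma$. If its covariance matrix is at most $\tau^2I$, one may take $\sigma=8^{1/2}\tau$. We divide the observations by $1000\sigma$ and multiply the final estimate by the same number. Through Section 6 we may therefore take $\sigma=10^{-3}$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Inequalities between symmetric matrices refer to the semidefinite order. The letters $C,c$ denote positive absolute constants, not always the same. The *scatter* of a finite measure $\mu$ with centroid $z$ is

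$$S(\mu)=\int(x-z)(x-z)^T\,d\mu(x).$$

Replacing $z$ by another point can only increase this matrix. Hence $\mu'\le\mu$ implies $S(\mu')\le S(\mu)$. The measure with density $v$ relative to $\mu$ is written $v\mu$.

Put

$$N=\min(m,n),\quad \ell=\lceil\log_2 2d\rceil,\quad J=128\ell,\quad T=3J\ell,\quad b=\lfloor N/(4T+2)\rfloor .$$

Form disjoint *batches* numbered $0,1,\dots,2T$, each with $b$ of the $X$'s and $b$ of the $Y$'s. Keep a final batch with $\lfloor N/2\rfloor$ of each.

Let $M\ge0$ have trace one and spectral decomposition $\sum\lambda_ju_ju_j^T$, chosen by a fixed rule. From a given batch compute

$$a_j=\operatorname{med}_i\,(u_j\cdot X_i),\qquad h_j=\operatorname{med}_{i,k}\,u_j\cdot(Y_k-X_i).$$

Thus $h_j$ is the Hodges–Lehmann estimate of $u_j\cdot\Delta$. The *aligned pair* belonging to $M$ and the batch is

$$(2.3)\qquad q(x)=\sum\lambda_j(u_j\cdot x-a_j)^2,\qquad q'(y)=\sum\lambda_j(u_j\cdot y-a_j-h_j)^2 .$$

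The procedure maintains two functions $Q,Q'$, which give the $X$'s and the $Y$'s the respective weights

$$(2.4)\qquad v=(1+Q)^{-2},\qquad w=(1+Q')^{-2}.$$

Initially $(Q,Q')$ is the aligned pair belonging to $I/d$ and batch 0.

Two *passes* are now made, each of $T$ steps, and each step uses a new batch. Let $\hat F,\hat G$ be the empirical distributions of that batch. With the current weights, let

$$D=S(v\hat F)\ \text{ in the first pass},\qquad D=S(w\hat G)-S(v\hat F)\ \text{ in the second}.$$

A pass also maintains a symmetric matrix $\Gamma$, initially zero. At each step put

$$M=e^{\Gamma/8}/\operatorname{tr}e^{\Gamma/8},\qquad U=D/\|D\|\quad(U=0\text{ if }D=0),$$

and proceed as follows.

(A) If $\operatorname{tr}(MU)>\frac14$, compute the aligned pair belonging to $M$ and the batch. Add $q/T$ to $Q$ and $q'/T$ to $Q'$.

(B) Otherwise add $U$ to $\Gamma$. After every $J$th step of this kind in the pass, reset $\Gamma$ to zero.

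With the weights that result, the estimate is computed from the final batch:

$$(2.5)\qquad \hat\Delta=\frac{\sum w(Y_j)Y_j}{\sum w(Y_j)}-\frac{\sum v(X_i)X_i}{\sum v(X_i)} .$$

The definition does not involve $\varepsilon$.

**3. Invariance and computation.** Adding a vector $t$ to every $Y$ adds $u_j\cdot t$ to $h_j$. By induction on the steps, it changes neither the weight of any observation nor any matrix $D$. Therefore

$$(3.1)\qquad \hat\Delta(x,y+t)=\hat\Delta(x,y)+t,$$

and in Sections 4–6 we may assume $\Delta=0$.

The scatter matrices and projections of one batch take $O(bd^2)$ operations. Each $h_j$ takes $O(b\log b)$, by the method of Johnson and Mizoguchi (1978). The whole estimate thus requires $O(Nd(d+\log N))$ operations on real numbers, together with $O(\ell^2)$ spectral decompositions and products of matrices of order $d$.

**4. Properties of the weights.** We first bound the error of the median of differences. The concentration inequality in the proof is a weak form of one due to Alon and Yuster (1995).

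LEMMA 1. *Let $Z,Z'$ be independent, identically distributed real variables with $P\{|Z-Z'|\le\sigma\}\ge\frac34$. Suppose the empirical distribution functions of two finite sequences $(x_i)$ and $(y_k)$ are uniformly within $\kappa_1$ and $\kappa_2$ of that of $Z$, where $0<\kappa=\kappa_1+\kappa_2\le1/14$. Then*

$$|\operatorname{med}(y_k-x_i)|\le14\sigma\kappa .$$

PROOF. Let $t=14\sigma\kappa\le\sigma$ and $p_i=P\{it\le Z<(i+1)t\}$. By the Schwarz inequality,

$$\tfrac34\le\sum_{|i-j|\le\sigma/t+1}p_ip_j\le(2\sigma/t+3)\sum p_i^2\le(5\sigma/t)\,P\{|Z-Z'|\le t\}.$$

Since $Z-Z'$ is symmetric, $P\{Z-Z'\le t\}\ge\frac12+3t/(40\sigma)>\frac12+\kappa$. The empirical distribution function of the differences is within $\kappa$ of that of $Z-Z'$. So more than half of the differences are at most $t$. In the same way more than half are at least $-t$. ∎

Call $a$ *central* for the unit vector $u$ if $\{u\cdot x\le a\}$ and $\{u\cdot x\ge a\}$ both have $F$-probability at least $0.4$. The next lemma shows that the weights retain a fixed part of $F$, whichever directions are chosen. Its use of a Gaussian direction comes from the factorization theory of Maurey (1974).

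LEMMA 2. *Let $Q(x)=\sum\lambda_j(u_j\cdot x-a_j)^2$, where the $u_j$ are unit vectors, $a_j$ is central for $u_j$, $\lambda_j\ge0$ and $\sum\lambda_j\le3$. If (2.2) holds with $\sigma=10^{-3}$, then $F\{Q\le0.7\}\ge0.7$.*

PROOF. Put $A=\sum\lambda_ju_ju_j^T$ and $W=X-X'$, and let $g\sim N(0,A)$ be independent of $W$. Then

$$P\{|g\cdot W|>10\sigma\}\le\tfrac14+P\{|g|>10\}\le0.28 .$$

Given a value of $W$ with $W^TAW>(200\sigma)^2=0.04$, the event on the left has probability at least $0.95$. Hence $P\{W^TAW>0.04\}<0.3$. By Fubini's theorem there is a point $x_0$ for which

$$E=\{x:(x-x_0)^TA(x-x_0)\le0.04\}$$

has probability at least $0.7$.

Since $a_j$ is central, $|u_j\cdot(x-x_0)|\ge|a_j-u_j\cdot x_0|$ on a subset of $E$ of probability at least $0.1$. Squaring, integrating over $E$ and summing with coefficients $\lambda_j$ gives $0.1\,Q(x_0)\le0.04$. On $E$ we therefore have $Q^{1/2}\le0.2+0.4^{1/2}<0.7^{1/2}$. ∎

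LEMMA 3. *Let $P$ be a distribution on $R^d$ and let $0<v\le1$. Suppose that $vP$ has mass at least $\frac16$ and centroid $z$, and that $v(x)|x-z|^2\le Cd$ for all $x$. Let $\hat P$ be the empirical distribution of $b$ independent observations from $P$. If $\Lambda\ge1$ and $\xi=(d\Lambda/b)^{1/2}\le c$, then with probability at least $1-(2d+4)e^{-\Lambda}$,*

$$\|S(v\hat P)-S(vP)\|\le C\xi\,(1+\|S(vP)\|).$$

PROOF. Let $\tilde x=(1,x-z)$. The matrix $V=v(X)\tilde X\tilde X^T$ has norm at most $Cd$, so $EV^2\le Cd\,EV$. Its expectation is block diagonal, the blocks being the mass and the scatter of $vP$.

We use the matrix Bernstein inequality (Tropp (2012)). For independent centered symmetric matrices $Z_i$ of order $p$, with $\|Z_i\|\le R$ and $\|\sum EZ_i^2\|\le s^2$, it states that

$$P\{\|\textstyle\sum Z_i\|\ge t\}\le2p\exp[-t^2/(2s^2+2Rt/3)].$$

Thus, except with probability $2(d+1)e^{-\Lambda}$, the sample average of $V$ is within $C\xi(1+\|S(vP)\|)^{1/2}$ of $EV$. Denote its scalar, vector and matrix blocks by $\hat I_0,\hat I_1,\hat I_2$. By Hoeffding's inequality $\hat I_0\ge\frac17$, except with probability $2e^{-\Lambda}$. The result follows from $S(v\hat P)=\hat I_2-\hat I_1\hat I_1^T/\hat I_0$. ∎

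Fix $0<\delta\le\frac12$, and put

$$(4.1)\qquad \rho=\left(d\log(2/\delta)/N\right)^{1/2},\qquad \eta=\varepsilon+\rho\,\ell^{3/2}.$$

LEMMA 4. *If $\eta\le c$, there is an event of probability at least $1-\delta/2$, determined by batches $0,\dots,2T$, on which the following hold at every stage.*

(a) *Each median $a_j$ is central for its direction $u_j$.*

(b) *$|\log w(x)-\log v(x)|\le C(\varepsilon+\rho)$ for all $x$. In particular $w\le2v$.*

(c) *The measures $vF$, $vG$ and $wG$ have mass at least $\frac16$.*

(d) *If $z$ is the centroid of one of these measures at any stage, then $v(x)|x-z|^2\le Cd$ for all $x$.*

(e) *Each empirical scatter used in a step differs from its population value $S$ by at most $C\eta(1+\|S\|)$ in norm.*

PROOF. Let $\Lambda=\log(96dT/\delta)$. Since $\eta\le c$, we have $b\ge cN/\ell^2$. It follows that $(d\Lambda/b)^{1/2}\le C\eta$. Since $\ell^3\le Cd$, it also follows that $(\Lambda/b)^{1/2}\le C\rho$.

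The matrix $M$ and the weights in force at the start of a step depend only on earlier batches. Condition on these. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart (1990)), an empirical distribution function of $b$ observations errs by more than $(\Lambda/2b)^{1/2}$ with probability at most $2e^{-\Lambda}$. Apply this to both samples in each of the $d$ eigendirections of $M$. Outside an event of probability $4de^{-\Lambda}$, we obtain (a) for this batch. Lemma 1 then also gives $|h_j|\le C(\varepsilon+\rho)$, because $F$ and $G$ differ by at most $\varepsilon$ on every set.

The coefficients of the squares in $Q$ sum to at most 3. Hence $|Q^{1/2}-Q'^{1/2}|\le3^{1/2}\max|h_j|$. The derivative of $2\log(1+r^2)$ is at most 2 in absolute value, and (b) follows. Lemma 2 shows that $vF$ has mass at least $0.7/1.7^2>\frac15$, which with (b) gives (c).

The initial term of $Q$ has the form $|x-a|^2/d$, so $v(x)|x-a|^2\le d/4$ at every stage. By (b) and (c) each centroid is within $Cd^{1/2}$ of $a$. This proves (d).

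Lemma 3 therefore applies, conditionally, to both scatters in the next batch and gives (e). The total probability of failure is at most $(2T+1)(8d+8)e^{-\Lambda}\le\delta/2$. ∎

**5. The effect of a pass.** Both passes are covered by one deterministic lemma. A subscript $t$ refers to step $t$ of the pass and to the weights in force at its start. The subscript $T+1$ refers to the end of the pass.

LEMMA 5. *Suppose there are matrices $B_1\ge\dots\ge B_{T+1}\ge0$, numbers $\Phi_1\ge\dots\ge\Phi_{T+1}\ge0$ and a number $\beta>0$ such that*

(i) *$\|D_t-B_t\|\le\|B_t\|/100+\beta$ for $t\le T$;*

(ii) *$\|B_1\|\le d\beta$ and $\Phi_1\le\beta$;*

(iii) *$T(\Phi_t-\Phi_{t+1})\ge\frac12\operatorname{tr}(M_tB_{t+1})-\beta$ whenever step $t$ is of kind* (A).

*Then $\|B_{T+1}\|\le200\beta$.*

PROOF. Suppose not. Then $\|B_t\|>200\beta$ for every $t$, and (i) gives

$$(5.1)\qquad \big\|\,U_t-B_t/\|B_t\|\,\big\|\le2\|D_t-B_t\|/\|B_t\|<1/32 .$$

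We count the steps of each kind.

Consider a cycle of $J$ steps of kind (B), starting from $\Gamma=0$. We have $e^{U/8}\le I+U/8+I/64$. The Golden–Thompson inequality $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$ then shows that each step of the cycle increases $\log\operatorname{tr}e^{\Gamma/8}$ by at most

$$\operatorname{tr}(MU)/8+1/64\le3/64 .$$

Just before the reset, the largest eigenvalue of $\Gamma$ is therefore at most $8\log d+3J/8\le7J/16$. If $s$ and $t$ are the first and last steps of the cycle, (5.1) and monotonicity give

$$\Gamma\ge JB_t/\|B_s\|-(J/32)I .$$

Hence $\|B_t\|<\|B_s\|/2$. By (ii) there are fewer than $\log_2d$ complete cycles. So there are fewer than $J\ell=T/3$ steps of kind (B).

It follows that at most $T/3$ steps of kind (A) fail to be followed at once by another of kind (A). If steps $t$ and $t+1$ are both of kind (A), then $M_{t+1}=M_t$, and by (5.1)

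$$\operatorname{tr}(M_tB_{t+1})\ge(\tfrac14-\tfrac1{32})\|B_{t+1}\|>42\beta .$$

By (iii), $\Phi_t-\Phi_{t+1}\ge20\beta/T$. By (ii), this can happen for at most $T/20$ values of $t$. The three counts add to less than $T$, a contradiction. ∎

The form of the weights (2.4) was chosen to give (iii). At a step of kind (A),

$$(5.2)\qquad T\left[\frac1{1+Q_t}-\frac1{1+Q_{t+1}}\right]=\frac{q}{(1+Q_t)(1+Q_{t+1})}\ge q\,v_{t+1}.$$

**6. Accuracy of the estimate.** We can now prove the main result.

THEOREM 1. *There are absolute constants $c,C>0$ with the following property. Assume (2.1), where $H$ is arbitrary and $F$ satisfies (2.2) for the given $\sigma$. Let $0<\delta\le\frac12$, define $\rho$ by (4.1), and suppose that $\varepsilon+\rho\ell^{3/2}\le c$. Then with probability at least $1-\delta$,*

$$(6.1)\qquad |\hat\Delta-\Delta|\le C\sigma\left[\varepsilon+\rho+(\varepsilon\rho)^{1/2}\ell^{3/4}\right].$$

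PROOF. Take $\Delta=0$ and $\sigma=10^{-3}$, and work on the event of Lemma 4.

*The first pass.* Apply Lemma 5 with

$$B_t=S(v_tF),\qquad\Phi_t=\int(1+Q_t)^{-1}dF,\qquad\beta=1 .$$

Condition (i) follows from (e), and (ii) from $v(x)|x-a|^2\le d/4$. The function $q$ in (2.3) equals $(x-x_0)^TM(x-x_0)$ with $x_0=\sum a_ju_j$. Thus $\int qv_{t+1}\,dF\ge\operatorname{tr}(M_tB_{t+1})$, and (5.2) gives (iii). If $Q_*,v_*$ are the functions at the end of this pass, we conclude that

$$(6.2)\qquad \|S(v_*F)\|\le200 .$$

*The second pass.* Let $z$ be the centroid of $v_*F$. Write

$$I_0(\mu)=\int d\mu,\qquad I_1(\mu)=\int(x-z)\,d\mu,\qquad I_2(\mu)=\int(x-z)(x-z)^Td\mu ,$$

so that $S=I_2-I_1I_1^T/I_0$. From now on $v\le v_*$. By (6.2),

$$(6.3)\qquad \|I_2(vF)\|\le200,\qquad \sup_{|u|=1}\int|u\cdot(x-z)|\,v\,dF\le C .$$

We shall apply Lemma 5 with

$$B_t=\varepsilon I_2(v_tH),\qquad\Phi_t=\varepsilon\int(1+Q_t)^{-1}dH,$$

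and with $\beta$ a sufficiently large absolute multiple of $\eta$. Both sequences are nonincreasing. Condition (ii) follows from (d).

To verify (i), drop the subscript $t$. We have $I_2(vG)=(1-\varepsilon)I_2(vF)+B$ and $|I_0(vG)-I_0(vF)|\le\varepsilon$. By the Schwarz inequality,

$$(6.4)\qquad \sup_{|u|=1}\ \varepsilon\int|u\cdot(y-z)|\,v\,dH\le(\varepsilon\|B\|)^{1/2}.$$

Hence $|I_1(vG)-I_1(vF)|\le C\varepsilon+(\varepsilon\|B\|)^{1/2}$. With (c) and (6.3), these relations give

$$\|S(vG)-S(vF)-B\|\le C\left[\varepsilon+(\varepsilon\|B\|)^{1/2}+\varepsilon\|B\|\right].$$

By (b) and the monotonicity of scatter, $S(wG)$ lies between $e^{-C\eta}S(vG)$ and $e^{C\eta}S(vG)$. Also $\|S(vG)\|\le200+\|B\|$. Adding the sampling errors (e), we find

$$\|D-B\|\le C\eta(1+\|B\|)+C(\varepsilon\|B\|)^{1/2}.$$

For small $\eta$ the right side is at most $\|B\|/100+C\eta$. This is (i).

For (iii), let $q$ be the function formed at a step of kind (A). We first show that $q(z)\le C$. The coefficients in $Q_*+q$ sum to at most 3. By Lemma 2 there is a set of $F$-probability at least $0.7$ on which both $v_*\ge\frac13$ and $q\le0.7$. By (6.2), the integral of $(x-z)^TM_t(x-z)$ over this set is at most 600. So the set contains a point where this form is at most $600/0.7$, and the triangle inequality gives $q(z)\le C$. It follows that

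$$q(y)\ge\tfrac12(y-z)^TM_t(y-z)-C\quad\text{for all }y .$$

Integrating (5.2) with respect to $\varepsilon H$ now gives (iii). Lemma 5 shows that for the final weights

$$(6.5)\qquad \|B\|\le C\eta .$$

*The final batch.* We have

$$I_1(wG)-I_1(vF)=(1-\varepsilon)\int(x-z)(w-v)\,dF-\varepsilon I_1(vF)+\varepsilon I_1(wH).$$

By (b), $|w-v|\le C(\varepsilon+\rho)v$. Hence (6.3)–(6.5) bound the length of this vector by $C[\varepsilon+\rho+(\varepsilon\eta)^{1/2}]$. The masses of $wG$ and $vF$ are at least $\frac16$ and differ by at most $C(\varepsilon+\rho)$, and $|I_1(vF)|\le C$. So the centroids of $wG$ and $vF$ also differ by at most $C[\varepsilon+\rho+(\varepsilon\eta)^{1/2}]$.

The final batch is independent of $v,w$ and $z$. By (b) and (d), the vectors $v(X)(X-z)$ and $w(Y)(Y-z)$ have length at most $Cd^{1/2}$. The average of either is therefore at expected distance at most $C(d/N)^{1/2}$ from its expectation. By the bounded differences inequality, with probability at least $1-\delta/2$ these two averages, and those of $v(X)$ and $w(Y)$, are all within $C\rho$ of their expectations. Each ratio in (2.5) is then within $C\rho$ of the corresponding centroid. Since $(\varepsilon\eta)^{1/2}\le\varepsilon+(\varepsilon\rho)^{1/2}\ell^{3/4}$, this proves (6.1). ∎

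The bracket in (6.1) is at most $2(\varepsilon+\rho\ell^{3/2})$, which gives (1.1). For a known standard normal $F$, Chen, Gao and Ren (2018) show that every estimate errs by at least $c[\varepsilon+(d/n)^{1/2}]$, with probability at least $c$, for some $\Delta$ and $H$. Thus, for $m\ge n$ and small fixed $\delta$, the order in (6.1) is the best possible unless $\varepsilon/\rho$ lies between $\ell^{-3/2}$ and $\ell^{3/2}$. In that range a factor of at most $\ell^{3/4}$ remains undecided.

**7. Unknown scale.** The number $\sigma$ need not be given if it refers to a somewhat higher quantile.

THEOREM 2. *There is an estimate, depending on the observations alone, for which Theorem 1 holds with every $\sigma$ that satisfies (2.2) with $\frac9{10}$ in place of $\frac34$. Its cost is $O(\ell)$ times the bound of Section 3.*

PROOF. Divide each sample into three nearly equal parts. Each of the three probability statements below may be made with $\delta/3$, which affects only the constants.

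From the first part take the empirical $0.8$-quantile $s$ of the distances $|X_{2i}-X_{2i-1}|$. The first step in the proof of Lemma 2, with $A=I/d$, gives

$$P\{|X-X'|>200\sigma d^{1/2}\}\le0.11/0.95<0.12 .$$

With the required probability, the empirical distribution function of the distances errs by at most $0.05$. Then $s\le200\sigma d^{1/2}$, and (2.2) holds with $s$ in place of $\sigma$. If $s=0$, use the coordinatewise medians of differences from the third part. By Lemma 1 they give $\Delta$ exactly, with the required probability.

Otherwise compute (2.5) from the second part with each of the scales $2^{-j}s$, $0\le j\le\lceil\log_2(200d^{1/2})\rceil$. One of these scales satisfies (2.2) and is at most $2\sigma$. The corresponding candidate $t_*$ has an error $r$ bounded as in (6.1).

For each of the $O(\ell^2)$ unit vectors $u$ along lines joining distinct candidates, compute the median of differences $h(u)$ from the third part. By Lemma 1 and the Dvoretzky–Kiefer–Wolfowitz inequality, all these estimates of $u\cdot\Delta$ err by at most $r'=C\sigma(\varepsilon+\rho)$. Choose the candidate $t$ that minimizes $\max_u|u\cdot t-h(u)|$. This maximum is at most $r+r'$ for $t_*$, and hence also for $t$. Taking $u$ along $t-t_*$ gives $|t-t_*|\le2(r+r')$. ∎

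**8. Gross errors in both samples.** Errors that affect the two samples alike, apart from the shift, are part of $F$ and are covered by Theorem 1. Separate contaminations lead to a harder problem.

A *statistical query* of tolerance $\tau$ names one of the two populations and a function with values in $[-1,1]$. It receives the expectation of that function with an arbitrary error of at most $\tau$. This is the accuracy supplied by about $\tau^{-2}$ observations. The proof below follows the hidden direction method of Diakonikolas, Kane and Stewart (2017). A similar bound for subgaussian means is due to Diakonikolas, Kane, Karmalkar, Pensia and Pittas (2022).

THEOREM 3. *For each integer $k\ge1$ there is $c_k>0$ with the following property. Let $0<\varepsilon<c_k$, and let $d$ be sufficiently large, depending on $k$ and $\varepsilon$. Consider the pairs of populations*

$$(1-\varepsilon)F+\varepsilon H_1,\qquad(1-\varepsilon)F(\cdot-\Delta)+\varepsilon H_2,$$

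*where $F$ has covariance matrix at most $2I$. For every procedure making at most $\exp(d^{1/3})$ queries of tolerance $d^{-k/4}$, there are such a pair and admissible answers for which the error is at least $c_k\varepsilon^{1-1/(2k)}$ with probability at least $\frac12$.*

PROOF. Let $\varphi$ be the standard normal density, and let $0<a\le\frac12$ and $R\ge1$. Put

$$f_1(x)=[1+r(x/R)]/(2R)\quad\text{on }[-R,R],$$

and $f_1=0$ elsewhere. Here $r$ is the odd polynomial of degree at most $2k+1$ for which $\varepsilon f_1$ and $\varphi(\cdot+a)$ have the same odd moments through order $2k+1$. These moments are at most $C_ka$ in absolute value, so $|r|\le C_ka/(\varepsilon R)$ on $[-1,1]$.

Let $p$ vanish outside $[-1,1]$, and there equal the even polynomial of degree at most $2k$ that has the same even moments as $\varepsilon f_1$ through order $2k$. Then $|p|\le C_k\varepsilon R^{2k}$. Define an even function $f$ by

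$$(1-\varepsilon)f(x)=\tfrac12[\varphi(x+a)+\varphi(x-a)]-p(x).$$

Take $R=(\gamma/\varepsilon)^{1/(2k)}$ and $a=\gamma\varepsilon R$, with $\gamma$ small depending on $k$, and let $\varepsilon<\gamma$. Then $f$ and $f_1$ are probability densities. The density $g=(1-\varepsilon)f+\varepsilon f_1$ has the moments of $\varphi(\cdot+a)$ through order $2k+1$. In particular $f$ has variance at most $(1+a^2)/(1-\varepsilon)\le2$.

For a unit vector $u$, give the two populations the densities $g(-x-a)$ and $g(x-a)$ along $u$, with an independent standard normal component orthogonal to $u$. They have the required form, with $\Delta=2au$.

Let $L_u$ be the likelihood ratio of one of the two populations to $N(0,I)$, and let $E_0$ denote expectation under $N(0,I)$. The number $\chi^2=E_0(L_u-1)^2$ is finite and does not depend on $d$. The Hermite expansion of $L_u-1$ has no term of degree below $2k+2$. Hence

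$$|E_0(L_u-1)(L_{u'}-1)|\le\chi^2|u\cdot u'|^{2k+2}.$$

Random sign vectors provide $\exp(cd^{1/2})$ unit vectors with pairwise products at most $d^{-1/4}$ in absolute value. Suppose that for $s$ of them the expectation of a given query exceeds its normal value by more than $\tau=d^{-k/4}$. The Schwarz inequality gives

$$s^2\tau^2\le s\chi^2+s^2\chi^2d^{-(k+1)/2}.$$

Thus $s\le2\chi^2d^{k/2}$ for large $d$. The same bound holds for deviations of the other sign.

Answer each query with its normal value whenever this is admissible. For any fixed outcome of the procedure's randomization, all but a vanishing fraction of the directions produce the same answers, and hence the same estimate. That estimate is within $a$ of at most one of the shifts $2au$. Averaging over $u$ completes the proof, since $a$ is a multiple of $\varepsilon^{1-1/(2k)}$. ∎

Since $k$ is arbitrary, no statistical query procedure attains error $C\varepsilon$ in this model if its number of queries and inverse tolerance are polynomial in $d$ and $1/\varepsilon$.

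**9. The normal distribution with unknown covariance.** Lemma 5 is not confined to shifts, because the reference sample may be simulated from a preliminary fit. Diakonikolas et al. (2018) estimate a general normal distribution to within $C\varepsilon$ in total variation, even when the added errors depend on the data, in time quasipolynomial in $1/\varepsilon$. For independent gross errors the time can be made polynomial.

LEMMA 6. *Fix $K\ge1$ and $\gamma>0$. Let $P$ be a distribution on $R^p$ with mean zero and $E(u\cdot X)^4\le K$ for all unit $u$. Let $P'$ have density $L$ relative to $P$, with $\chi^2=\int(L-1)^2dP\le1$. Given $\varepsilon>0$ and samples from $P$ and $(1-\varepsilon)P'+\varepsilon H$, the mean of $P'$ can be estimated within $\gamma\chi+C_{K,\gamma}\varepsilon$ with probability $1-\delta$. The sample sizes and time are polynomial in $p$, $1/\varepsilon$ and $\log(1/\delta)$.*

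PROOF. Multiply the observations by $sK^{-1/4}$, where $s\le1$ will be chosen below. The fourth moments are then at most $s^4$. Make one pass in dimension $p$, with all $a_j$ and $h_j$ set equal to zero, so that $w=v$. Use

$$D=\int xx^Tv\,d\hat G-\int xx^Tv\,d\hat P,$$

where $\hat G$ refers to the contaminated sample. Since $v|x|^2\le p$, Hoeffding's inequality makes all sampling errors at most $\varepsilon$, with probability $1-\delta$, for batches of polynomial size.

Put $B=\varepsilon\int yy^Tv\,dH$ and $\Phi=\varepsilon\int(1+Q)^{-1}dH$. The Schwarz inequality gives $\|D-B\|\le\chi+2\varepsilon$. Conditions (ii) and (iii) of Lemma 5 follow from $v|x|^2\le p$ and (5.2), with $\beta=\chi+2\varepsilon$. Hence $\|B\|\le200(\chi+2\varepsilon)$ for the final weights.

From a final batch compute $\int xv\,d\hat G-\int xv\,d\hat P$. Its expectation differs from the mean of $P'$ by

$$\int x(v-1)(L-1)\,dP+\varepsilon\int yv\,dH-\varepsilon\int xv\,dP'.$$

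We have $\int(1-v)^4dP\le2\int Q\,dP\le4s^2$. By Hölder's inequality the first term has length at most $\chi s(2s)^{1/2}$. The other two have lengths at most $(\varepsilon\|B\|)^{1/2}$ and $2\varepsilon$. In the original units the error is therefore at most

$$K^{1/4}\left\{(2s)^{1/2}\chi+s^{-1}\left[(200\varepsilon(\chi+2\varepsilon))^{1/2}+3\varepsilon\right]\right\}.$$

Choose $s$ so that the first term is at most $\gamma\chi/2$. The rest is at most $\gamma\chi/2+C_{K,\gamma}\varepsilon$. ∎

THEOREM 4. *Let $0<\varepsilon\le c$ be given, and let $P'$ be any nonsingular normal distribution on $R^d$. From independent observations on $(1-\varepsilon)P'+\varepsilon H$, a randomized procedure finds, with probability at least $0.9$, a normal distribution within $C\varepsilon$ of $P'$ in total variation. Its sample size and time are polynomial in $d$ and $1/\varepsilon$.*

PROOF. For a nonsingular normal $P$, let $\psi$ be a vector whose components are an orthonormal basis, in $L^2(P)$, of the polynomials of degree at most two with mean zero. Put

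$$r(P',P)=|E_{P'}\psi|=\sup\{E_{P'}f-E_Pf:\ \deg f\le2,\ \operatorname{Var}_Pf\le1\}.$$

Under any normal distribution such polynomials satisfy $Ef^4\le81(Ef^2)^2$, by hypercontractivity. If two normal distributions $P_1,P_2$ are at total variation distance $t\le1/324$, then $E_1f^2\le E_2f^2+9t^{1/2}E_1f^2$. Hence

$$(9.1)\qquad E_1f^2\le2E_2f^2,\qquad r(P_1,P_2)\le3t^{1/2},$$

the second inequality following from the first and the Schwarz inequality.

In coordinates where $P=N(0,I)$ and $P'=N(\mu,I+A)$, direct calculation gives, for $\|A\|<1$,

$$r^2=|\mu|^2+\tfrac12\operatorname{tr}(A+\mu\mu^T)^2,\qquad 1+\chi^2=\det(I-A^2)^{-1/2}\exp[\mu^T(I-A)^{-1}\mu].$$

So there is an absolute $r_0\le1/324$ such that $r\le r_0$ implies $\chi\le2r$, and hence total variation distance at most $r$. We also take $r_0$ so small that every vector of length at most $r_0$ is the mean of $\psi$ under a nonsingular normal distribution.

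Diakonikolas et al. (2016) give an estimate $P$, using polynomial time and sample size, that is within $C\varepsilon\log^{3/2}(1/\varepsilon)$ of $P'$ in total variation with probability $0.95$. For small $\varepsilon$, (9.1) then gives $r=r(P',P)\le r_0/2$.

Apply Lemma 6, with $K=81$ and $\gamma=\frac18$, to the images under $\psi$ of new observations and of a sample simulated from $P$. The result is within $r/4+C\varepsilon$ of $E_{P'}\psi$. Its length is at most $r_0$, so it equals $E_{P_1}\psi$ for a normal $P_1$ within $r_0$ of $P$ in total variation. By (9.1), $\operatorname{Var}_Pf\le2\operatorname{Var}_{P_1}f$ for every quadratic $f$. Therefore

$$r(P',P_1)\le2^{1/2}(r/4+C\varepsilon)\le r/2+2C\varepsilon\le r_0/2 .$$

Repeat this $\lceil\log_2(1/\varepsilon)\rceil$ times, with total failure probability $0.05$. The last fit has $r\le C\varepsilon$, which proves the theorem. ∎
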